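\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HK}{\textnormal{HK}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tip}{\textnormal{tip}}
\newcommand{\Perm}{\mathcal{P}}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\spt}{spt}

\title{Exponential complexity of the\\ Hellinger--Kantorovich barycenter tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hellinger--Kantorovich barycenters of $N$ Dirac measures at all length scales form the
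`barycenter tree' of Friesecke, Matthes and Schmitzer, who asked whether the number of clusters
can be chosen monotone in the scale. We show that monotonicity can fail exponentially often,
even for unit masses and equal weights. On the line we construct point clouds whose barycenter is
unique at each of $2^{\Omega(N)}$ scales and gains or loses one atom from each of these scales to
the next. The largest number of different clusterings in one tree on the line is $2^{\Theta(N)}$.
In the plane we construct point clouds for which almost all of the mass of the barycenter moves
back and forth between two fixed pairs of locations $2^{\Omega(N)}$ times. Both examples use a
narrow window of scales and persist under sufficiently small perturbations. On the line we also
characterize when a single Dirac measure is a barycenter, and show that for general weights
monotonicity first fails at $N=4$.
\end{abstract}

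\section{Introduction}
\subsection{Overview}

\paragraph{Barycenters of point clouds.}
The Hellinger--Kantorovich distance $\HK$ \cite{KMV,CPSV1,LMS} compares non-negative measures by
combining transport over distances below $\pi/2$ with the creation and removal of mass. The
analogue of the Wasserstein barycenter \cite{AC} for this distance, a minimizer of
\begin{equation}\label{eq:bary}
 \nu\mapsto\sum_{i=1}^N\lambda_i\,\HK(\mu_i,\nu)^2,
\end{equation}
was studied by Chung and Phung \cite{CP} and by Friesecke, Matthes and Schmitzer \cite{FMS}. The
latter authors found that the problem is already interesting for Dirac inputs
$\mu_i=m_i\delta_{x_i}$. The barycenter may then have several atoms, each of which summarizes a
group of nearby inputs. Thus a convex problem produces a clustering, including the number of
clusters. We speak of a \emph{point cloud} if the $x_i$ are distinct, $m_i=1$ and $\lambda_i=1/N$.

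\paragraph{The barycenter tree.}
A barycenter \emph{at scale} $t>0$ is a barycenter for the positions $tx_i$, pushed forward by
$y\mapsto y/t$. The family of all these measures is the $\HK$ \emph{barycenter tree}
\cite[Section 7]{FMS}. It leads from one atom for small $t$ to $N$ atoms for large $t$. In the
examples of \cite{FMS} it resembles a dendrogram, and \cite[Section 9]{FMS} asks whether one can
select barycenters whose supports have a non-decreasing number of connected components, apart from
transitions. Bonafini, Minevich and Schmitzer \cite{BMS} later observed numerically that atoms can
appear and vanish several times. This leaves open how far the tree can be from a dendrogram, which
changes at most $N-1$ times.

\paragraph{Outline and contribution.}
We show that the tree of a point cloud can change exponentially often. Section \ref{sec:reminder}
recalls the optimality conditions. In Section \ref{sec:chain} we build a chain of $n$ almost
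identical cells on the line. Each cell has a site at which an atom is about to appear, and the
presence of this atom reverses the sign with which the cell transmits a perturbation to its
neighbour.

In Section \ref{sec:line} we deduce our first main result, Theorem \ref{thm:line}. There is a
cloud of $O(n)$ points in $\R$ whose barycenter occupies \emph{every one of the $2^n$ subsets} of
$n$ given sites as $t$ increases. At the relevant scales the barycenter is unique. It follows that
every finite sequence of integers occurs, up to an additive constant, as a sequence of atom counts
at increasing scales. Together with a simple upper bound, it also follows that the largest number
of different clusterings in one tree on the line is $2^{\Theta(N)}$.

The atoms that appear and vanish in this example are light, so one might hope to restore a simple
picture by discarding light atoms. Our second main result, Theorem \ref{thm:plane} in Section
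\ref{sec:plane}, rules this out in the plane. For a suitable cloud of $O(n)$ points, the
barycenters at $2^n$ increasing scales are alternately close to two fixed, mutually singular
measures with two atoms each. Every selection $t\mapsto\nu_t$ of barycenters then has exponential
length. Both theorems are worst-case statements: the scales lie in a narrow window, and the
perturbations under which the examples persist depend on $n$.

Section \ref{sec:monotone} collects what remains true on the line. We characterize explicitly when
a single Dirac measure is a barycenter, which answers another question of \cite[Section 9]{FMS}
for $d=1$ and positive masses. We show that this property passes from any scale to all smaller
scales, and that for general weights a monotone selection always exists if $N\le3$, but not if
$N=4$.

\paragraph{Relation to \cite{BMS} and to work on solution paths.}
The closest earlier work is \cite{BMS}. It establishes uniqueness and stability of the dual
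solution and the optimality conditions for Dirac inputs. The observation that the number of atoms
need not be monotone is due to its numerical study \cite[Section 5.2]{BMS}. We are not aware of an
earlier superlinear lower bound on the number of changes of the tree.

Exponential solution paths are known for parametric linear programs \cite{Murty}, support vector
machines \cite{GJM} and the Lasso \cite{MY}. From this literature, which goes back to Klee and
Minty \cite{KM}, we take the idea of traversing a path forwards and backwards to double its
complexity. In those constructions the dimension of the data grows. Here the dimension is one or
two, the kernel and the weights are fixed, and the parameter moves all points at once. The main
work is to find a cell that reverses a signal and is, to first order, insensitive to its own
dilation.

\subsection{Notation and preliminaries}
\begin{itemize}
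\item $\Cos(u)=\cos(\min\{|u|,\pi/2\})$ and $K(x,y)=\Cos(|x-y|)^2$. We say that $y$ \emph{sees} $x$
 if $|x-y|<\pi/2$.
\item Measures are finite and non-negative, and $\|\nu\|$ is the total mass. On a compact set,
 $\HK$ metrizes weak$\ast$ convergence \cite[Theorem 7.15]{LMS}. Since $\HK$ is bounded by the
 Hellinger distance, $\HK(\nu+\nu',\nu)^2\le\|\nu'\|$.
\item A \emph{configuration} $(x,a)$ is a finite list of points $x_i\in\R^d$ with \emph{weights}
 $a_i>0$. For problem \eqref{eq:bary} we set $a_i=\lambda_i\sqrt{m_i}$.
\item The \emph{Gray code} $\sigma^1,\ldots,\sigma^{2^n}$ lists $\{0,1\}^n$ recursively: first the
 list for $n-1$ with the prefix $0$, then the reversed list with the prefix $1$. Consecutive words
 differ in one letter.
\item $u_+=\max\{u,0\}$, and $C$ denotes absolute constants.
\end{itemize}
The function $u\mapsto\log\cos\sqrt u$ is strictly concave on $[0,\pi^2/4)$ and vanishes at $0$.
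Hence
\begin{equation}\label{eq:pyth}
 \Cos\big(\sqrt{u^2+v^2}\big)\le\Cos(u)\Cos(v),
 \qquad\text{with strict inequality for }u,v\in(0,\pi/2).
\end{equation}

\section{Reminder: HK barycenter between Dirac measures}\label{sec:reminder}
\subsection{Optimality conditions}
The semi-coupling formulation \cite{CPSV2} and the Cauchy--Schwarz inequality give
\[
 \HK(m\delta_x,\nu)^2=m+\|\nu\|-2\Big(m\int K(x,y)\,\diff\nu(y)\Big)^{1/2},
\]
cf.\ \cite[Section 6.1]{FMS} and \cite[Section 4]{BMS}. So the barycenters of a configuration are
the minimizers of
\[
 E(\nu)=\|\nu\|-2\sum_i a_i\sqrt{g_i(\nu)},\qquad g_i(\nu)=\int K(x_i,y)\,\diff\nu(y),
\]
among measures on a compact convex set containing the points. For coefficients $\chi_i\geq0$ we
write
\[
 F(y)=\sum_i\chi_i\,K(x_i,y).
\]
If $y'$ is the projection of $y$ onto a closed convex set containing the points, then
$|x_i-y|^2\ge|x_i-y'|^2+|y-y'|^2$, and \eqref{eq:pyth} yields
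\begin{equation}\label{eq:proj}
 F(y)\le F(y')\,\Cos(|y-y'|)^2.
\end{equation}
The next lemma is essentially contained in \cite{FMS,BMS}. We include the short proof.

\begin{lemma}\label{lem:opt}
\begin{enumerate}[(i)]
\item Barycenters exist. A measure $\nu$ is a barycenter if and only if there are $\chi_i>0$ with
\begin{equation}\label{eq:opt}
 F\le1\text{ on }\R^d,\qquad F=1\text{ on }\spt\nu,\qquad
 \chi_i^2\,g_i(\nu)=a_i^2\text{ for all }i.
\end{equation}
The \emph{dual vector} $\chi$ is the same for all barycenters.
\item The dual vector depends continuously on $(x,a)$. Barycenters of a convergent sequence of
configurations converge, along a subsequence, to a barycenter of the limit.
\end{enumerate}
\end{lemma}
\begin{proof}
$E$ is jointly continuous in $(\nu,x,a)$, and $E(\nu)\ge\|\nu\|-2\|\nu\|^{1/2}\sum_ia_i$. This
gives existence and the second part of (ii). A minimizer has $g_i>0$, because the square root has
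infinite slope at $0$. Set $\chi_i=a_i/\sqrt{g_i}$. The first variation of $E$ is $1-F$, which
together with \eqref{eq:proj} gives \eqref{eq:opt}. Conversely, if $\chi$ is positive and $F\le1$,
then $2a_i\sqrt{g_i}\le\chi_ig_i+a_i^2/\chi_i$ shows that
\[
 E(\nu')\ge\int(1-F)\,\diff\nu'-\sum_i\frac{a_i^2}{\chi_i}\ge-\sum_i\frac{a_i^2}{\chi_i}
\]
for all $\nu'$, with equality throughout exactly when $(\nu',\chi)$ satisfies \eqref{eq:opt}. This
proves sufficiency and the uniqueness of $\chi$. Continuity of $\chi$ follows from uniqueness and
the convergence of barycenters.
\end{proof}

We call $\{F=1\}$ the \emph{contact set}. By \eqref{eq:proj} it lies in the convex hull of the
points, so neither the ambient set nor the ambient dimension matters. Multiplying all weights by
$c$ multiplies the barycenters by $c^2$ and leaves $\chi$ unchanged. Coinciding points may be
merged by adding their weights.

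\subsection{Regular configurations and blocks}
In this subsection $d=1$.

\begin{definition}
A configuration is \emph{regular} if its contact set $Y$ is finite, every $y\in Y$ satisfies
$|x_i-y|\ne\pi/2$ for all $i$ and $F''(y)<0$, the vectors $(K(x_i,y))_i$, $y\in Y$, are linearly
independent, and some barycenter has support $Y$.
\end{definition}

\begin{lemma}\label{lem:regular}
A regular configuration has a unique barycenter. All nearby configurations are regular, and their
barycenters have exactly one atom near each point of $Y$ and no others.
\end{lemma}
\begin{proof}
The values $g_i$ are prescribed by \eqref{eq:opt}, so linear independence gives uniqueness. Under a
small perturbation, $F$ changes little uniformly on $\R$ and in $C^2$ near $Y$. Hence there is at
most one contact point near each $y\in Y$, and none elsewhere. By Lemma \ref{lem:opt}(ii) there is
mass near each $y\in Y$. The remaining conditions are open.
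\end{proof}

We will assemble configurations from small pieces with one atom each, using the complex notation of
\cite[Section 5.4]{FMS}. A \emph{block} is a list of points $x_i$ with weights $b_i>0$ such that
$\sum_ib_ie^{\mathrm{i}x_i}=\sqrt{\hat s}\,e^{\mathrm{i}\hat y}$ for some $\hat s>0$ and some
$\hat y$ that sees all $x_i$. Its \emph{block values} are
\begin{equation}\label{eq:blockvalue}
 \hat\chi_i=\frac{b_i}{\sqrt{\hat s}\cos(x_i-\hat y)}=\frac{b_i}{\sum_lb_l\cos(x_i-x_l)}.
\end{equation}
Since $\sum_ib_ie^{\mathrm{i}(x_i-\hat y)}=\sqrt{\hat s}$, they satisfy
\begin{equation}\label{eq:block}
 \sum_i\hat\chi_iK(x_i,\hat y)=1,\qquad
 \sum_i\hat\chi_i\,\partial_yK(x_i,\hat y)=0,\qquad
 \hat\chi_i^2\,\hat s\,K(x_i,\hat y)=b_i^2.
\end{equation}

\section{A chain of switches on the line}\label{sec:chain}
\subsection{Almost equally spaced points}
Consider an even number of equal weights with spacing $\theta\in(\pi/3,\pi/2)$. The computation
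below shows that all midpoints of neighbours are contact points, whereas only every second midpoint
carries mass. This degeneracy persists under small dilations, and our construction is a
perturbation of it.

A \emph{template} is a list of points $0,\theta,\ldots,L\theta$, each with coefficient
$1/(1+\cos\theta)$. We allow two modifications that do not change $F$. An end point may be listed
twice, with half the coefficient each time, and midpoints $(j-\frac12)\theta$ may be inserted with
coefficient $0$. An increasing list $x$ with coefficients $\chi\geq0$ is \emph{$\rho$-close} to a
template if corresponding coefficients, and corresponding gaps between consecutive points, differ
by less than $\rho$.

\begin{lemma}\label{lem:template}
For $\theta\in(\pi/3,\pi/2)$ there are $\rho>0$ and $w\in(0,\theta/4)$, depending only on $\theta$,
with the following property. Let $(x,\chi)$ be $\rho$-close to a template. For $j=1,\ldots,L$ let
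the \emph{site} $I_j$ be the closed interval of radius $w$ centred halfway between the points that
correspond to $(j-1)\theta$ and $j\theta$ (for a doubled end point, use the inner copy). Then:
\begin{enumerate}[(i)]
\item The supremum of $F$ outside the interiors of the sites is less than $1$.
\item $F''<0$ on $I_j$, and $F$ has a critical point in the interior of $I_j$.
\item If the counterpart of $x_i$ is within distance $\theta$ of $(j-\frac12)\theta$, then all of
 $I_j$ sees $x_i$. Otherwise $x_i$ has distance greater than $\pi/2$ from $I_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first the template. Let $y\in[0,L\theta]$ have distance $u\le\theta/2$ from
$\theta\mathbb{Z}$. Note that $0<\pi/2-\theta<\theta/2$. If $u\ge\pi/2-\theta$, only two multiples
of $\theta$ contribute, and
\[
 (1+\cos\theta)F(y)=1+\cos\theta\cos(\theta-2u).
\]
If $u\le\pi/2-\theta$, at most three contribute, and
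\[
 (1+\cos\theta)F(y)\le\tfrac32+\tfrac12(1+2\cos2\theta)\cos2u.
\]
The two right-hand sides agree at $u=\pi/2-\theta$. Both are strictly increasing in $u$, because
$1+2\cos2\theta<0$. Together with \eqref{eq:proj} this shows that $F\le1$, with equality exactly at
the midpoints, where $F''<0$. The distance from a midpoint to a point of the template is at most
$\theta<\pi/2$ or at least $3\theta/2>\pi/2$. So for small $w$, statements (i)--(iii) hold for all
templates, with margins that depend only on $\theta$. Near any $y$ only a bounded number of terms
contribute to $F$, and they are smooth on the sites. Hence the statements persist for a $\rho$ that
is independent of the template.
\end{proof}

\subsection{Cells and caps}
A \emph{half cell} is the block with points $0,\alpha,\beta$ and weights $\eta,1,r$. We take
$(\alpha,\beta,r,\eta)$ close to $(\theta/2,3\theta/2,1,0)$, so its atom is close to $\theta$. A
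\emph{cell} consists of a half cell and its mirror image about $0$. The points $\pm\beta$ are its
\emph{ports}, and $0,\pm\alpha$ are its \emph{inner points}. By \eqref{eq:blockvalue} the block
value at a port is
\begin{equation}\label{eq:port}
 \frac{r}{r+P(\alpha,\beta)},\qquad P(\alpha,\beta)=\cos(\beta-\alpha)+\eta\cos\beta.
\end{equation}
With the block values as coefficients of the five points, the value of $F$ at the centre is
\begin{equation}\label{eq:M}
 M(\alpha,\beta)=\frac{\eta}{\eta+\cos\alpha+r\cos\beta}
 +\frac{2\cos^2\alpha}{1+\eta\cos\alpha+r\cos(\beta-\alpha)}.
\end{equation}
We want the centre to be a contact point, and to remain one to first order under dilation.

\begin{lemma}\label{lem:cell}
There is $\theta\in(\pi/3,\pi/2)$ such that every neighbourhood of $(\theta/2,3\theta/2,1,0)$
contains a point $(\alpha,\beta,r,\eta)$ with $\eta>0$, $\sqrt2\,r\in\Q$, $\sqrt2\,\eta\in\Q$ and
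\begin{equation}\label{eq:critical}
 M(\alpha,\beta)=1,\qquad\frac{\diff}{\diff t}M(t\alpha,t\beta)\Big|_{t=1}=0.
\end{equation}
\end{lemma}
\begin{proof}
For $\alpha\in(\pi/6,\pi/4)$ set
\[
 T(\alpha,r,\zeta,\eta)=\frac{2\cos^2\alpha}{\cos2\alpha}\big(M(\alpha,(3+\zeta)\alpha)-1\big).
\]
Then \eqref{eq:critical} is equivalent to $T=\partial_\alpha T=0$. At $(r,\zeta,\eta)=(1,0,0)$ one
has, for all $\alpha$,
\[
 T=0,\qquad\partial_rT=-1,\qquad\partial_\zeta T=f_1(\alpha):=\alpha\tan2\alpha,\qquad
 \partial_\eta T=f_2(\alpha):=\frac{2\sin^2\alpha\cos\alpha}{\cos^22\alpha}.
\]
Since $f_1'>0$, the implicit function theorem locally gives smooth solutions $r(\alpha,\eta)$ and
$\zeta(\alpha,\eta)$ with $r(\alpha,0)=1$, $\zeta(\alpha,0)=0$ and
\[
 \partial_\eta r(\alpha,0)=R(\alpha):=f_2-f_1f_2'/f_1'.
\]
At $\pi/4$ the function $f_1$ has a simple pole and $f_2$ has a double pole. Hence $R/f_2\to-1$
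there, and $R$ is not constant. Choose $\theta$ with $R'(\theta/2)\ne0$. For small $\eta>0$ we then
have $\partial_\alpha r(\theta/2,\eta)\ne0$. Pick such an $\eta$ with $\sqrt2\,\eta\in\Q$, and then
$\alpha$ near $\theta/2$ with $\sqrt2\,r(\alpha,\eta)\in\Q$.
\end{proof}

From now on $\theta$ is fixed as in Lemma \ref{lem:cell}. Set
\[
 P_0=P(\alpha,\beta),\qquad P_1=-\frac{\diff}{\diff t}P(t\alpha,t\beta)\Big|_{t=1}.
\]
These numbers are close to $\cos\theta$ and $\theta\sin\theta$. At $(\theta/2,3\theta/2,1,0)$ the
gradients of $P$ and $M$ with respect to $(\alpha,\beta)$ are $\sin\theta\cdot(1,-1)$ and
$\tan(\theta/2)\cdot(-3,1)$. So for our cell there is $v\in\R^2$ with
\begin{equation}\label{eq:tune}
 \nabla P\cdot v=0,\qquad\nabla M\cdot v=1.
\end{equation}

The two ends of the chain will be closed by \emph{caps}. A cap is a block with points
$0<\gamma_1<\gamma_2$ and weights $r,b_1,b_2$. The point $0$ is its port and $\gamma_2$ is its
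\emph{tip}. We say that it has \emph{defect} $\Delta$ if
\begin{equation}\label{eq:cap}
 \sum_{l=1}^2b_l\cos\gamma_l=P_0,\qquad\sum_{l=1}^2b_l\gamma_l\sin\gamma_l=P_1-\Delta.
\end{equation}
The first equation says that its block value at the port equals \eqref{eq:port}. For $\Delta=0$
the second says that this remains true to first order under dilation.

\begin{lemma}\label{lem:cap}
If $(P_0,P_1-\Delta)$ is sufficiently close to $(\cos\theta,\theta\sin\theta)$, then
\eqref{eq:cap} has a solution with $\gamma_1<\gamma_2$ and $b_1,b_2\in\Q$ such that
$(\gamma_1,\gamma_2,b_1,b_2)$ lies in a prescribed neighbourhood of
$(\theta,\theta,\frac12,\frac12)$.
\end{lemma}
\begin{proof}
Let $\gamma$, close to $\theta$, solve $\gamma\tan\gamma=(P_1-\Delta)/P_0$. Put
$\gamma_{1}=\gamma-h$ and $\gamma_2=\gamma+h$. The derivative of $\gamma\tan\gamma$ is positive, so
\eqref{eq:cap} determines $b_1,b_2$, and both tend to $P_0/(2\cos\gamma)$ as $h\downarrow0$. Fix a
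small $h$. The Jacobian of \eqref{eq:cap} with respect to $(\gamma_1,\gamma_2)$ has the columns
$b_l\sin\gamma_l\cdot(-1,1+\gamma_l\cot\gamma_l)$. They are independent, since $\gamma\cot\gamma$
is strictly decreasing. So we may replace $b_1,b_2$ by nearby rationals and solve again for
$\gamma_1,\gamma_2$.
\end{proof}

We fix one cell, one \emph{right cap} of defect $0$, and one \emph{left cap} of defect $\Delta>0$.
The left cap is used in mirrored position. Their parameters can be taken arbitrarily close to the
\emph{limit values}
\[
 (\alpha,\beta,r,\eta)=(\theta/2,3\theta/2,1,0),\qquad
 (\gamma_1,\gamma_2,b_1,b_2)=(\theta,\theta,\tfrac12,\tfrac12).
\]
We will impose finitely many closeness requirements, and none of them involves the number of cells.

\begin{definition}[Chain]
For $n\ge1$, place the left cap, $n$ cells and the right cap in a row, identifying consecutive
ports. Number the ports $0,\ldots,n$ and put port $0$ at the origin. For each point let $a_i^2$ be
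the sum of its squared weights in the blocks that contain it. For small $q\in\R^n$ let $x(q)$ be
the list of positions obtained when cell $k$ has the parameters $(\alpha,\beta)+q_kv$. The
\emph{reference chain} is defined in the same way, with $n=0$ and with a mirrored right cap in
place of the left cap, so that $\Delta=0$. The tip of a chain is the tip of its right cap.
\end{definition}

Ports have weight $\sqrt2\,r$ and centres have weight $\sqrt2\,\eta$. Thus \emph{all weights belong
to a fixed finite set of rational numbers}.

At $q=0$, blocks that share a point assign the same value to it. So the block values define a
vector $\chi$. The pair $(x(0),\chi)$ is $\rho$-close to a template, and Lemma \ref{lem:template}
provides $3n+2$ sites. Each of the $2n+2$ blocks has a \emph{permanent site}, which contains the
atom of the block in its interior and sees exactly the points of the block. We index these sites
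and blocks by $j\in\Perm$. The remaining sites are the \emph{switches} $k=1,\ldots,n$. Switch $k$
surrounds the centre of cell $k$ and sees exactly its three inner points.

By \eqref{eq:block}, \eqref{eq:critical} and the symmetry of the cell, the maximum of $F$ on each
site is $1$. Summing the last identity of \eqref{eq:block} over the blocks, we see that $\chi$ and
$\sum_{j\in\Perm}\hat s_j\delta_{\hat y_j}$ satisfy \eqref{eq:opt}. So each switch contains a
contact point that carries no mass.

\subsection{Linearization}
For $(x,\chi)$ near the pair just described, and for each site $j$, let $G_j(x,\chi)$ be the
maximum of $F$ on the site and $y_j$ the maximizer. The sites are kept fixed. By Lemma
\ref{lem:template} these functions are smooth. Writing $\nabla$ for derivatives in $\chi$, we have
\[
 \nabla G_j=(K(x_i,y_j))_i,\qquad
 \nabla^2G_j(\xi,\xi)=\frac{\big(\sum_i\xi_i\,\partial_yK(x_i,y_j)\big)^2}{|F''(y_j)|}.
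\]
To a block $j\in\Perm$ with weights $b_{j,i}$ we associate the positive definite quadratic form
\begin{equation}\label{eq:H}
 H_j(\xi)=\sum_{i\text{ in block }j}\frac{2b_{j,i}^2}{\chi_i^3}\,\xi_i^2
 +\hat s_j\,\nabla^2G_j(\xi,\xi),
\end{equation}
evaluated at $q=0$. Set $\omega=r\Delta/(r+P_0)^2$. We will see that the response of the chain to
the perturbation $(1+\eps\tau)\,x(\eps q)$ is governed by the quadratic program
\begin{equation}\label{eq:QP}
 \min_\xi\Big\{\tfrac12\sum_{j\in\Perm}H_j(\xi^j)\ \Big|\
 \nabla G_j\cdot\xi^j=0\ \ (j\in\Perm),\quad q_k+\nabla G_k\cdot\xi\le0\ \ (k=1,\ldots,n)\Big\}.
\end{equation}
Here $\xi^j$ is the restriction of $\xi$ to block $j$, except that in the left cap $\omega\tau$ is
added to the entry at the port.

\begin{lemma}\label{lem:reduced}
The $3n+2$ vectors $\nabla G_j$ are linearly independent. There are constants
\[
 0<B<\min\{A,\Lambda\},\qquad A_L,\,A_R,\,D,\,\kappa>0,
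\]
depending only on the cell and the caps, with the following property. Let $-z_k$ be the entry of
$\xi$ at port $k$, and put $u=\omega\tau$ and $c_k=-q_k/D$. Minimizing \eqref{eq:QP} over all other
entries gives
\begin{equation}\label{eq:reduced}
 \frac{A_L}2(z_0-u)^2+\sum_{k=1}^n\Big[\frac A2(z_{k-1}^2+z_k^2)-Bz_{k-1}z_k
 +\frac\Lambda2(z_{k-1}+z_k-c_k)_+^2\Big]+\frac{A_R}2z_n^2.
\end{equation}
The optimal entry at the tip is $\kappa z_n$. The $k$-th inequality has a positive multiplier if
$z_{k-1}+z_k>c_k$, and it is strict if $z_{k-1}+z_k<c_k$.
\end{lemma}

The inequalities $0<B<\Lambda$ express the sign reversal: the mixed derivative of the $k$-th
bracket is $-B<0$ when the switch is off and $\Lambda-B>0$ when it is on.

\begin{proof}
\textbf{Step 1: Half cell.}
Let $y$ be the atom of the half cell, and put $K_p=\cos^2(p-y)$ for $p\in\{0,\alpha,\beta\}$. The
equality constraint gives $\xi_\alpha=-(K_0\xi_0+K_\beta\xi_\beta)/K_\alpha$. Substituting this in
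\eqref{eq:H} yields a form $h_{11}\xi_\beta^2+2h_{12}\xi_\beta\xi_0+h_{22}\xi_0^2$. Since
$\partial_yK(p,y)=2K_p\tan(p-y)$, we have
\[
 \frac{h_{12}}{K_0K_\beta}=\frac{2}{\chi_\alpha^3K_\alpha^2}
 +\frac{4\hat s}{|F''(y)|}\big(\tan(-y)-\tan(\alpha-y)\big)\big(\tan(\beta-y)-\tan(\alpha-y)\big).
\]
At the limit values, $y=2\alpha$, $\hat s=4\cos^2\alpha$, $\chi_\alpha=1/(2\cos^2\alpha)$ and
$|F''(y)|=2\cos2\alpha/\cos^2\alpha$. Hence $h_{12}$ tends to
\[
 16\cos^4(\theta/2)\,\big(\cos^2\theta-\sin^2(\theta/2)\big),
\]
which is nonzero because $0<\cos\theta<\frac12<\sin(\theta/2)$. On the other hand
$h_{22}\ge2\eta^2/\chi_0^3\to\infty$, since $\chi_0=O(\eta)$.

\textbf{Step 2: Cell.}
Let $-z,-z'$ be the entries at the ports, and put $\tilde\xi=\xi_0-h_{12}(z+z')/(2h_{22})$. The two
half cells together contribute
\[
 \frac{h_{11}}2(z^2+z'^2)-h_{12}\,\xi_0(z+z')+h_{22}\,\xi_0^2
 =\frac A2(z^2+z'^2)-Bzz'+h_{22}\,\tilde\xi^2,
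\]
where $B=h_{12}^2/(2h_{22})>0$ and $A=h_{11}-B$. Positive definiteness gives $A>B$. For the switch,
\[
 \nabla G_k\cdot\xi=\xi_0+\cos^2\alpha\,(\xi_\alpha+\xi_{-\alpha})=e\,\tilde\xi+D(z+z'),
\]
where
\[
 e=1-\frac{2K_0\cos^2\alpha}{K_\alpha}\to1-2\cos^2\theta>0,\qquad
 D=\frac{K_\beta\cos^2\alpha}{K_\alpha}+\frac{e\,h_{12}}{2h_{22}}\to\cos^2(\theta/2)>0.
\]
So the inequality reads $e\,\tilde\xi\le-D(z+z'-c_k)$. Minimizing over $\tilde\xi$ gives the bracket
in \eqref{eq:reduced} with $\Lambda=2h_{22}D^2/e^2$, and also the statement on the multiplier. By
Step 1, $B\to0$ and $\Lambda\to\infty$. Thus $B<\Lambda$ close to the limit values.

\textbf{Step 3: Caps.}
For a given entry at the port, the constrained minimum of the form of a cap is a positive multiple
of the square of this entry, and the minimizer is linear in it. At the limit values, the constraint
of the right cap reads $\xi_{\gamma_1}+\xi_{\gamma_2}=z_n$, and by symmetry the minimizer is
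$\xi_{\gamma_1}=\xi_{\gamma_2}=z_n/2$. By continuity $\kappa>0$.

\textbf{Step 4: Independence.}
The inner points of a cell are seen only from its three sites. The corresponding $3\times3$ matrix
of values of $K$ has determinant $K_\alpha^2e\ne0$. The outermost point of a cap is seen only from
the site of that cap. So every vanishing linear combination of the $\nabla G_j$ is trivial.
\end{proof}

\begin{proposition}\label{prop:transfer}
Fix a chain, $q\in\R^n$ and $\tau\in\R$. Assume that the minimizer $z$ of \eqref{eq:reduced}
satisfies $z_{k-1}+z_k\ne c_k$ for all $k$, and let $\sigma$ be the set of $k$ with
$z_{k-1}+z_k>c_k$. Let $a^\eps=a+o(\eps)$. Then for small $\eps>0$ the configuration
$\big((1+\eps\tau)\,x(\eps q),a^\eps\big)$ is regular. Its barycenter has one atom in each
permanent site and in each switch $k\in\sigma$, and no others. Its dual vector satisfies
\begin{equation}\label{eq:tip}
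 \chi_\tip=\hat\chi_\tip(1+\eps\tau)+\eps\kappa z_n+o(\eps),
\end{equation}
where $\hat\chi_\tip(t)$ is the block value at the tip of the right cap dilated by $t$.
\end{proposition}
\begin{proof}
\textbf{Step 1: A smooth branch.}
Consider the following system in $\chi$ and $(s_j)_{j\in\Perm\cup\sigma}$:
\begin{equation}\label{eq:KKT}
 -\frac{a_i^2}{\chi_i^2}+\sum_{j\in\Perm\cup\sigma}s_j\,\partial_{\chi_i}G_j=0\quad\text{for all }i,
 \qquad G_j=1\quad\text{for }j\in\Perm\cup\sigma.
\end{equation}
At $(x(0),a)$ it is solved by the block values, with $s_j=\hat s_j$ for $j\in\Perm$ and $s_k=0$ for
$k\in\sigma$. Its Jacobian consists of the positive definite matrix of $\sum_jH_j$, bordered by
linearly independent vectors $\nabla G_j$. It is therefore invertible, and there is a local
solution that is smooth in the positions and weights. Evaluate this solution along the given
configurations, and denote derivatives at $\eps=0$ by a dot. The change of the weights does not
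affect these derivatives.

\textbf{Step 2: Comparison with the blocks.}
Let $\hat\chi^j(\eps)$ and $\hat s_j(\eps)$ be the block values and the mass of block $j$ at the
perturbed positions, with its original weights. On block $j$ put
$\xi^j=\dot\chi-\dot{\hat\chi}^j$. The two halves of a cell have the same block value at its
centre. At a port, \eqref{eq:port}, \eqref{eq:tune} and \eqref{eq:cap} show that the block value
has derivative $rP_1\tau/(r+P_0)^2$ in every block except the left cap, where the derivative is
smaller by $\omega\tau$. So the $\xi^j$ come from one vector $\xi$, as in \eqref{eq:QP}.

Write $a_i^2=\sum_jb_{j,i}^2$ in \eqref{eq:KKT}. By \eqref{eq:block}, the expressions
$-b_{j,i}^2/\chi_i^2+s_j\partial_{\chi_i}G_j$ and $G_j-1$ vanish identically along
$(\hat\chi^j(\eps),\hat s_j(\eps))$. Subtracting their derivatives from the derivative of
\eqref{eq:KKT} removes all terms containing $\dot x$. Identifying $H_j$ with its matrix, we are
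left with
\begin{equation}\label{eq:lin}
 \sum_{j\in\Perm}\big(H_j\xi^j+(\dot s_j-\dot{\hat s}_j)\nabla G_j\big)
 +\sum_{k\in\sigma}\dot s_k\nabla G_k=0,\qquad\nabla G_j\cdot\xi^j=0\quad(j\in\Perm).
\end{equation}
Evaluated at the block values, $G_k$ equals $M$ at the parameters of cell $k$. By
\eqref{eq:critical} and \eqref{eq:tune} this quantity has derivative $q_k$. Hence
$\dot G_k=q_k+\nabla G_k\cdot\xi$ for all $k$, and this vanishes for $k\in\sigma$.

\textbf{Step 3: Conclusion.}
These linear equations have a unique solution. By Lemma \ref{lem:reduced}, the minimizer of
\eqref{eq:QP} and its multipliers solve them. Thus $\dot s_k>0$ for $k\in\sigma$, and $\dot G_k<0$
for $k\notin\sigma$. For small $\eps>0$ all $s_j$ in \eqref{eq:KKT} are therefore positive, and
$G_k<1$ for $k\notin\sigma$. By Lemma \ref{lem:template}, $\chi$ and
$\sum_{j\in\Perm\cup\sigma}s_j\delta_{y_j}$ satisfy \eqref{eq:opt}, and the contact set equals the
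support. Regularity follows from Lemmas \ref{lem:template} and \ref{lem:reduced}. Finally,
$\xi_\tip=\kappa z_n$ is \eqref{eq:tip}.
\end{proof}

\section{Exponentially many clusterings on the line}\label{sec:line}
It remains to choose the thresholds $c_k$.

\begin{lemma}\label{lem:gray}
For every $n\geq1$ there are $c_1,\ldots,c_n$ and $u_1<\ldots<u_{2^n}$ such that the minimizer of
\eqref{eq:reduced} for $u=u_j$ satisfies $z_n=(-1)^j$ and
\[
 z_{k-1}+z_k>c_k\ \text{ if }\sigma^j_k=1,\qquad z_{k-1}+z_k<c_k\ \text{ if }\sigma^j_k=0.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E_k(z_k,\ldots,z_n)$ be the sum of the brackets $k+1,\ldots,n$ and of the last term
in \eqref{eq:reduced}. It is $C^1$ and strictly convex. For $k=n,\ldots,0$ we construct a list of
$2^{n-k+1}$ tuples $(z_k,\ldots,z_n)$ at which $\mathcal E_k$ is stationary in
$z_{k+1},\ldots,z_n$, and along which $z_k$ strictly increases. Since $\nabla\mathcal E_k$ is
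strictly monotone, $\varphi_k=\partial_{z_k}\mathcal E_k$ then increases as well.

For $k=n$ take the list $-1,1$. Given the list for some $k\ge1$, put $p=Az_k+\varphi_k$, which
strictly increases along the list. Stationarity of $\mathcal E_{k-1}$ in $z_k$ means
\[
 p-Bz_{k-1}+\Lambda(z_{k-1}+z_k-c_k)_+=0.
\]
If $c_k>z_k+p/B$, this equation has the two solutions
\[
 z_{k-1}^{\rm off}=\frac pB<c_k-z_k,\qquad
 z_{k-1}^{\rm on}=\frac{\Lambda(c_k-z_k)-p}{\Lambda-B}>c_k-z_k.
\]
Along the list the first increases and the second decreases. Choose $c_k$ so large that
$c_k>z_k+p/B$ for all entries and that every $z_{k-1}^{\rm on}$ exceeds every $z_{k-1}^{\rm off}$.
The list for $k-1$ is the old list extended by $z_{k-1}^{\rm off}$, followed by the reversed old
list extended by $z_{k-1}^{\rm on}$.

This is the recursion of the Gray code. So the entries $2j-1$ and $2j$ of the final list have the
pattern $\sigma^j$, and one of them has $z_n=(-1)^j$. That entry minimizes \eqref{eq:reduced} for
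$u_j=z_0+\varphi_0/A_L$, which strictly increases with $j$.
\end{proof}

\begin{theorem}\label{thm:line}
For every $n\ge1$ there are a point cloud of $N\le Cn$ points in $\R$, disjoint intervals
$J_1,\ldots,J_n$, and scales $t_1<\ldots<t_{2^n}$ with the following property. At scale $t_j$ the
barycenter is unique. It consists of $2n+2$ atoms outside $J_1\cup\ldots\cup J_n$, and of one atom
in $J_k$ for each $k$ with $\sigma^j_k=1$. This remains true under all sufficiently small
perturbations of the points and of the scales.
\end{theorem}
\begin{proof}
Take $c_k$ and $u_j$ from Lemma \ref{lem:gray}, and put $q_k=-Dc_k$ and $\tau_j=u_j/\omega$. Let
$J_k$ be switch $k$. For small $\eps>0$, Proposition \ref{prop:transfer} applies to all $2^n$ values
$\tau_j$. So the configuration $(x(\eps q),a)$ is regular at the scales $t_j=1+\eps\tau_j$ and has
the required atoms. As $\eps\to0$ these atoms converge to interior points of the sites, so undoing
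the dilation does not move them out of the sites.

Multiply the weights by a common denominator, which does not depend on $n$. Replace each point of
weight $a_i$ by $a_i$ coinciding points of weight $1$. This gives $N\le Cn$ points of equal weight
and preserves regularity. By Lemma \ref{lem:regular} the conclusion holds for all nearby positions
and scales, and in particular for some choice of distinct points.
\end{proof}

In particular, the number of atoms decreases from $t_j$ to $t_{j+1}$ for $2^{n-1}-1$ values of $j$.

\begin{corollary}
Let $L\ge2$ and $n_1,\ldots,n_L\in\{0,\ldots,m\}$. There are an integer $n_\ast$, a cloud of at
most $C(m+\log L)$ points in $\R$, and $L$ increasing scales such that the barycenter at the $i$-th
scale is unique and has exactly $n_\ast+n_i$ atoms.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:line} with $n=2l+m$ and $l=\lceil\log_2L\rceil$. The words with a given
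prefix of length $2l$ are consecutive in the Gray code, and $\binom{2l}l\ge L$ prefixes contain
exactly $l$ ones. For the $i$-th such prefix, in order of appearance, choose a suffix with $n_i$
ones.
\end{proof}

The inputs that contribute to a point $y$ of a barycenter $\nu_t$ at scale $t$ are those in
$V_t(y)=\{i: t|x_i-y|<\pi/2\}$. We call the family $\{V_t(y):y\in\spt\nu_t\}$ the \emph{clustering}
of $\nu_t$. Its members may overlap.

\begin{corollary}
The largest number of different clusterings in the barycenter tree of $N$ Dirac measures on $\R$ is
$2^{\Theta(N)}$. This holds both for point clouds and for arbitrary positive masses and weights.
\end{corollary}
\begin{proof}
In Theorem \ref{thm:line} different sites see different sets of points, so there are $2^n$
different clusterings. Adding isolated points far away covers all large $N$. For the upper bound,
sort the points. Each $V_t(y)$ is an interval of indices whose two ends are non-decreasing in $y$.
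So a clustering is a subset of the $2N-1$ vertices of a monotone lattice path from $(1,1)$ to
$(N,N)$. There are at most $4^N$ such paths, and hence at most $16^N$ clusterings.
\end{proof}

\section{Exponential length in the plane}\label{sec:plane}
We now amplify the small signal \eqref{eq:tip}. The vertices of a suitable square can be paired in
two equally good ways, and an arbitrarily weak influence can decide between them.

\begin{lemma}\label{lem:square}
There is $\ell<\pi/2$ with $0<\cos\ell\le1/10$ and the following property. If the vertices of a
square of side $\ell$ have the coefficient $1/(1+\cos\ell)$, then $F\le1$ on $\R^2$, with equality
exactly at the midpoints of the four edges.
\end{lemma}
\begin{proof}
Write $c=\cos\ell\in(0,1/10]$, so that $\ell>1.47$. By \eqref{eq:proj} it suffices to consider
$y=(u,v)\in[0,\ell]^2$. If $y$ sees no vertices other than the two ends of one edge, then
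\eqref{eq:proj}, applied to that edge, gives $F(y)\le1$ with equality only at its midpoint. The
midpoints are of this kind, since $\sqrt5\,\ell/2>\pi/2$, and $F=1$ there.

If $u,v\le1/5$, then $y$ does not see $(\ell,\ell)$. From \eqref{eq:pyth} and
$\cos(\ell-u)\le c+\sin u$ we get
\begin{align*}
 (1+c)F(y)&\le\cos^2u\cos^2v+(c+\sin u)^2\cos^2v+(c+\sin v)^2\cos^2u\\
 &\le1+2c\,(\sin u+\sin v+c)<1+c.
\end{align*}
The same holds at the other corners.

Suppose that the claim fails along a sequence $\ell\uparrow\pi/2$, at points converging to some
$y$. Then $F(y)\ge1$ for the square of side $\pi/2$. In the interior of that square,
\eqref{eq:pyth} gives $F<(\cos^2u+\sin^2u)(\cos^2v+\sin^2v)=1$. So $y$ lies on an edge, and by the
corner estimate it is not a vertex. Its distance from the two other vertices then exceeds $\pi/2$.
Hence the first case eventually applies, which is a contradiction.
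\end{proof}

Fix such an $\ell$. Put $s=2(1+\cos\ell)/25$ and
\[
 \nu^{\rm even}=s\,\big(\delta_{(\ell/2,0)}+\delta_{(-\ell/2,0)}\big),\qquad
 \nu^{\rm odd}=s\,\big(\delta_{(0,\ell/2)}+\delta_{(0,-\ell/2)}\big).
\]

\begin{theorem}\label{thm:plane}
For every $n\ge1$ there are a point cloud of $N\le Cn$ points in $\R^2$ and scales
$t_1<\ldots<t_{2^n}$ in $(\frac12,2)$ such that every barycenter $\nu$ at scale $t_j$ satisfies
\[
 \HK(\nu,\nu^{\rm even})^2<\frac Cn\quad\text{if $j$ is even},\qquad
 \HK(\nu,\nu^{\rm odd})^2<\frac Cn\quad\text{if $j$ is odd}.
\]
This remains true under all sufficiently small perturbations of the points and of the scales. In
particular, for large $n$ every selection $t\mapsto\nu_t$ of barycenters has $\HK$-length at least
$2^n/C$.
\end{theorem}
\begin{proof}
\textbf{Step 1: Construction.}
Take $q$ and $\tau_j$ as in the proof of Theorem \ref{thm:line}, and fix
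$\tau_\ast>\frac\pi2\max_j|\tau_j|$. Start with the square with vertices $(\pm\ell/2,\pm\ell/2)$.
Place a copy of the chain $x(\eps q)$ on each half of the horizontal axis, and a copy of the
reference chain on each half of the vertical axis. Each tip points towards the origin and has
distance $\ell/2+\pi/2-\eps\tau_\ast$ from it. Multiply the weights of all chains by one common
denominator, independent of $n$. Let $W$ be the total weight of the four chains, so that
$n\le W\le Cn$, and give each vertex of the square the weight $W$.

Fix $j$ and dilate everything by $t_j=1+\eps\tau_j$. We let $\eps\downarrow0$ with $n$ fixed. The
distance from each tip to the nearest edge midpoint is $\pi/2-\delta$, where $0<\delta=O(\eps)$. The
dual vector is unique, hence invariant under the reflections in both axes. So it has a common value
at the four vertices, a value $\chi_{\rm h}$ at the horizontal tips, and a value $\chi_{\rm v}$ at
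the vertical tips. Write $F_\square$ for the contribution of the vertices to $F$.

\textbf{Step 2: The configuration for $\eps=0$.}
Use the coefficients of Lemma \ref{lem:square} on the square and the block values on the chains.
Any two chains have distance at least $(\ell+\pi)/\sqrt2>\pi$, so a point $y$ sees at most one of
them. Let $y'$ and $y''$ be the projections of $y$ onto the convex hulls of the square and of this
chain, at distances $h'$ and $h''$. Then $h'+h''\ge\pi/2$, and \eqref{eq:proj} gives
\[
 F(y)\le F_\square(y')\Cos(h')^2+F_{\rm chain}(y'')\Cos(h'')^2\le1.
\]
If $F(y)=1$ and both cosines are positive, then $h'+h''=\pi/2$ and $F_{\rm chain}(y'')=1$. The first
equation forces $y''$ to be the tip. This contradicts the second, since the tip lies in no site. So
the contact set consists of the four edge midpoints and the contact points of the chains.

Put the mass $2(1+\cos\ell)W^2$ on each of two opposite midpoints, and add the barycenters of the
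four chains. The resulting measure satisfies \eqref{eq:opt}, so we have found the dual vector. Its
entries at the tips are less than $1$, because $F_{\rm chain}<1$ there.

By Lemma \ref{lem:opt}(ii), for small $\eps$ all contact points lie in small fixed neighbourhoods
of those just found. Near a contact point of a chain, only that chain is seen. Near an edge
midpoint, only the two ends of the edge and possibly the nearest tip are seen.

\textbf{Step 3: The square hardly affects the chains.}
Let $y$ be a contact point near an edge midpoint, at distance $h$ from the line through the edge.
Since $F_\square\le F\le1$, inequality \eqref{eq:proj} gives
\[
 1=F(y)\le\cos^2h+\chi_\tip\sin^2(h+\delta),\qquad\text{so}\qquad
 \sin h\le\sqrt{\chi_\tip}\,(\sin h+\delta).
\]
As $\chi_\tip$ stays away from $1$, we get $h=O(\eps)$ and $K(x_\tip,y)=O(\eps^2)$.

Now restrict a barycenter to the neighbourhoods of the contact points of one chain, and restrict
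$\chi$ to that chain. This pair satisfies \eqref{eq:opt} for the chain alone, with the weight of
its tip changed by $O(\eps^2)$. So \eqref{eq:tip} applies. For the horizontal chains
$z_n=(-1)^j$. For the reference chain $\omega=0$, so the minimizer of \eqref{eq:reduced} is
$z_0=0$. The terms $\hat\chi_\tip(t_j)$ cancel, and
\begin{equation}\label{eq:signal}
 \chi_{\rm h}-\chi_{\rm v}=(-1)^j\kappa\eps+o(\eps).
\end{equation}

\textbf{Step 4: The chains decide the pairing.}
Let $j$ be even, so that $\chi_{\rm h}>\chi_{\rm v}$ for small $\eps$. Suppose that $y$ is a contact
point near the top midpoint $m$, and let $x_\tip$ be the top tip. The mirror image $y^\ast$ of $y$
in the diagonal is near the right midpoint, and
\[
 0\ge F(y^\ast)-F(y)=(\chi_{\rm h}-\chi_{\rm v})\,K(x_\tip,y).
\]
Hence $y$ does not see $x_\tip$. But $m$ does see it, because $\delta>0$. Therefore
$1=F_\square(y)\le F_\square(m)<F(m)$, a contradiction. So no barycenter has mass near the top or
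the bottom midpoint. For odd $j$ the same holds for the left and right midpoints.

\textbf{Step 5: Conclusion.}
As $\eps\downarrow0$, every cluster point of barycenters is a barycenter for $\eps=0$ without mass
at the two excluded midpoints. By \eqref{eq:opt} it has the mass $2(1+\cos\ell)W^2$ at each of the
other two. The rest of it consists of the barycenters of the chains, which have total mass at most
$Cn$.

Split all points into copies of weight $1$. This gives $N=5W$ points, and passing to the weights
$1/N$ divides all masses by $25W^2$. The cluster points thus become $\nu^{\rm even}$ or
$\nu^{\rm odd}$, plus a measure of mass at most $C/n$. Since $t_j\to1$, the two strict inequalities
of the theorem hold, after increasing $C$, for all $j$ and all barycenters once $\eps$ is small.
Fix such an $\eps$. By Lemma \ref{lem:opt}(ii) the inequalities persist for nearby scales and
positions, so the points can be made distinct. The bound on the length follows from
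$\HK(\nu^{\rm even},\nu^{\rm odd})>0$ and the triangle inequality.
\end{proof}

\section{What remains of monotonicity on the line}\label{sec:monotone}
In this section $d=1$ and the weights $a_i>0$ are arbitrary. By \cite[Section 6.1]{FMS}, a single
Dirac measure is a barycenter exactly when the data lie in the set $S$ on which the multi-marginal
cost agrees with its convex envelope in the masses. The next proposition therefore describes $S$
for $d=1$ and positive masses.

\begin{proposition}\label{prop:single}
\begin{enumerate}[(i)]
\item Put $u_i=x_i-y$. Then $s\delta_y$ is a barycenter if and only if $|u_i|<\pi/2$ for all $i$ and
\[
 \sum_ia_ie^{\mathrm{i}u_i}=\sqrt s,\qquad\Phi:=\sum_ia_i\frac{\cos2u_i}{\cos u_i}\ge0.
\]
\item If a single Dirac measure is a barycenter at scale $t_0$, then there is such a barycenter at
every scale $t\le t_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
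\textbf{(i):}
The last condition in \eqref{eq:opt} says that $|u_i|<\pi/2$ and $\chi_i=a_i/(\sqrt s\cos u_i)$.
With $p_i=a_i\cos u_i/\sqrt s$ we then have
\[
 F(y+v)\le\sum_i\chi_i\cos^2(u_i-v)=\sum_ip_i(\cos v+\tan u_i\sin v)^2
\]
for all $v$, with equality for small $v$. Hence $F(y)=1$ and $F\le1$ hold if and only if
\[
 \sum_ip_i=1,\qquad\sum_ip_i\tan u_i=0,\qquad\sum_ip_i\tan^2u_i\le1.
\]
These are the stated conditions.

\textbf{(ii):}
We may assume that $t_0=1$ and $y=0$. For $t\in(0,1]$ define $s(t)>0$ and $y(t)\in(-\pi/2,\pi/2)$ by
$\sum_ia_ie^{\mathrm{i}tx_i}=\sqrt s\,e^{\mathrm{i}y}$, and put $u_i=tx_i-y$. Differentiating
$\sum_ia_i\sin u_i=0$ gives $tu_i'=u_i-\bar u$, where $\bar u=\sum_ip_iu_i$. As long as all
$|u_i|<\pi/2$, the number $\bar u$ is a convex combination of the $u_i$. So the interval spanned by
the $u_i$ shrinks as $t$ decreases, and $|u_i|<\pi/2$ on all of $(0,1]$. With the increasing
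function $\psi=3\tan+\tan^3$ we find
\[
 t\,\Phi'(t)=-\sqrt s\,\sum_ip_i\big(\psi(u_i)-\psi(\bar u)\big)(u_i-\bar u)\le0.
\]
Hence $\Phi(t)\ge\Phi(1)\ge0$.
\end{proof}

\begin{proposition}
For $N\le3$ distinct points on the line one can select finitely supported barycenters whose number
of atoms is non-decreasing in $t$. For $N=4$ there is a configuration, with unequal weights, for
which every barycenter has three atoms if $t$ is slightly below $1$, and two atoms if $t$ is
slightly above $1$.
\end{proposition}
\begin{proof}
\textbf{Case $N\le3$.}
If all dilated gaps are at least $\pi/2$, then $\chi=(1,\ldots,1)$ shows that
$\sum_ia_i^2\delta_{x_i}$ is a barycenter at that scale. We claim that at smaller scales there is a
barycenter with at most $N-1$ atoms. By Lemma \ref{lem:opt}(ii) we may ignore the finitely many
scales at which some distance equals $\pi/2$. At the other scales the case analysis in
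\cite[Section 6.2]{FMS} shows that either the contact set has at most $N-1$ points, or $N=3$ and it
is an interval within distance $\pi/2$ of all three points. In the latter case $E(\nu)$ depends
only on $\|\nu\|$ and $\int e^{2\mathrm{i}y}\diff\nu$ for measures on this interval. Every point in
the convex hull of a circular arc lies on a chord of the arc, so two atoms suffice.

Now select one atom whenever possible. Otherwise select $N$ atoms if all dilated gaps are at least
$\pi/2$, and two atoms if not. By Proposition \ref{prop:single}(ii) this selection is monotone.

\textbf{Case $N=4$.}
Take the gaps $\theta',\theta,\theta'$ with $\theta'$ slightly below $\theta$, and the weights
$r,1,1,r$ with $r=\cos\theta/\cos\theta'$. Regard the left pair and the right pair as blocks. At
scale $t$ their block values give $F$ the value
\[
 M(t)=\frac{1+\cos t\theta}{1+r\cos t\theta'}
\]
at the centre. We have $M(1)=1$, and $M'(1)<0$ because $\theta\tan\theta>\theta'\tan\theta'$. By
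Lemma \ref{lem:template} the block values form the dual vector at $t=1$. By continuity of the dual
vector, for $t$ near $1$ there is at most one contact point in each of the three sites, and none
elsewhere. Both outer sites carry mass, since $g_1,g_4>0$. For $t>1$ the block values are still the
dual vector and $M(t)<1$, so the middle site carries no mass. For $t<1$ it must carry mass.
Otherwise \eqref{eq:opt} would force $\chi$ to consist of the block values, contradicting
$M(t)>1$.
\end{proof}

\section{Conclusion}
The $\HK$ barycenter tree of a point cloud can be exponentially more complicated than a dendrogram.
On the line it can contain $2^{\Theta(N)}$ different clusterings. In the plane it can have
exponential length, with almost all of the mass taking part in every oscillation. Any method that
lists all changes of the tree therefore needs exponential time in the worst case, and in the plane
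this remains so if light atoms are ignored.

Several questions remain. Our upper bound counts different clusterings on the line and does not
limit how often one of them can recur. Is the number of changes also $2^{O(N)}$? Can the tree of a
point cloud on the line have exponential length? Does Proposition \ref{prop:single}(ii) hold for
$d\ge2$? Finally, our cells are tuned to the critical condition \eqref{eq:critical}. It would be
interesting to know whether random perturbations of inverse polynomial size reduce the expected
number of changes to a polynomial in $N$.

\end{document}
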